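# Asynchronous LQR Design Is Stable Under Arbitrary Heterogeneity and Arrival Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous policy gradient (PG) design for the linear quadratic regulator (LQR), a server updates a common controller with whichever gradient estimates arrive first. The existing stability guarantee requires nearly identical systems. We ask whether, for dissimilar systems, the order of arrivals can destabilize one of them, and we prove that it cannot. From any common stabilizing controller, and for all small step-sizes, the costs stay uniformly bounded under every arrival order with bounded staleness. This holds forever with exact gradients, and with high probability for exponentially many iterations with two-point estimates. The staleness may even grow linearly with the cost of the reporting system. This exponent is sharp: for any larger power, there are systems that can be destabilized at every step-size. The proof rests on a new estimate for arbitrary time-varying mixtures of gradient flows of rational functions.

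## I. Introduction

Policy gradient methods find the optimal LQR controller from simulation data alone [2], and several systems can share this work by averaging their estimates [3]. To avoid waiting for stragglers, Toso, Wang and Anderson [1] proposed to aggregate only the first few estimates that reach the server. Their stability theorem assumes a small bound on the gradient heterogeneity, and their analysis treats each batch as a uniform sample of the systems.

The fastest systems are not a uniform sample, however, and they change over time. The server therefore descends a weighted sum of costs whose weights are set by the network. Each change of weights can undo the progress made under the previous ones, and a smaller step-size does not remove this effect. Moreover, a system close to instability has long transients and needs long rollouts, so the system most at risk may report least often.

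This raises two questions. Can the arrival order push a common stabilizing controller out of the stabilizing set? If not, how quickly may the delay of a system grow as it nears instability?

### A. Contributions

- We prove that the algorithm of [1] preserves stability with **no heterogeneity assumption and no statistical model of the arrivals** (Theorem 1). The order may be chosen by an adversary who sees all estimates. After a transient, the costs obey a bound that is independent of the initial controller.

- We allow a system of cost $J$ to have staleness $o(J\log J)$. For every $\alpha>1$, staleness $J^\alpha$ can destabilize at every step-size (Theorem 3). The critical exponent is thus one.

- We establish a *chord formula* for mixtures of logarithmic gradient flows of rational functions (Theorem 2), which takes the place of a common Lyapunov function. Smoothness, coercivity and gradient dominance alone do not give boundedness (Section V-A).

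### B. Related Work

**Heterogeneous LQR Design:** Synchronous gradient descent preserves stability because the average cost decreases [4]. The guarantees for asynchronous updates [1] and for local updates [3], [5] assume small heterogeneity. Large heterogeneity may leave no common stabilizing controller [3]. We show that, for the stability of the algorithm of [1], this is the only obstruction.

**Asynchronous Optimization:** Under arbitrary delays, asynchronous SGD is analyzed in [6] with uniformly bounded gradient differences. Under fixed computation times and a weaker similarity condition, it targets a frequency-weighted objective [7]. Similarity can be dropped if the server keeps a gradient from every worker [8], which changes the algorithm. These results concern globally smooth objectives, which have no stability boundary.

**Dynamics and Semialgebraic Geometry:** The passage from asynchronous iterates to a differential inclusion is standard [9]. Small-step stability for a single coercive tame objective is proved in [10]. Our vector field is modeled on the gradient of the entropy used for reaction networks [11]. Lipschitz vector fields adapted to semialgebraic functions come from the work of Mostowski and Parusiński [12], whose stratifications were applied to subgradient sequences in [13], [14]. Our square-root displacement bound has an analogue for products of orthogonal projections [15]. We also use the selection theorem of Fefferman and Shvartsman, a Helly argument in the style of their work [16], and chaining in the style of Young [17].

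### C. Notation

Controllers are viewed as points of $\mathbb R^d$, $d=n_xn_u$, with Euclidean norm $|\cdot|$ and closed unit ball $\mathbb B$. The length of an interval $I$ is $|I|$. We write $\Lambda(\xi)=\xi\log|\xi|$, with $\Lambda(0)=0$. Constants $C$ may change from line to line.

## II. Problem Formulation

Consider $M$ systems $x^{(i)}_{t+1}=A_ix^{(i)}_t+B_iu^{(i)}_t$ under the feedback $u_t^{(i)}=-Kx_t^{(i)}$, with costs
$$J_i(K)=\mathbb E\sum_{t\ge0}x_t^{(i)\top}(Q_i+K^\top R_iK)x_t^{(i)}.$$
Let $\mathcal K$ be the set of $K$ for which every $A_i-B_iK$ is Schur stable, and let $F=\max_iJ_i$.

**Assumption 1.** We have $Q_i,R_i\succ0$, the initial states have second moment $\Sigma_0\succeq\mu\,\mathrm{Id}$ with $\mu>0$, and $K_0\in\mathcal K$.

No other relation between the systems is assumed. We need only the following properties of the costs.

**Lemma 1.** The set $\mathcal K$ is open and semialgebraic. Each $J_i$ is a positive rational function whose denominator does not vanish on $\mathcal K$. The sublevel sets of $F$ are compact subsets of $\mathcal K$.

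Rationality follows by solving the Lyapunov equation with Cramer's rule. Compactness is shown in [18].

## III. Asynchronous Policy Gradient Algorithm

A *job* of system $i$ at $K$ draws fresh independent matrices $U_1,\dots,U_m$, uniform on the sphere of radius $r$, and computes
$$\widehat\nabla J_i(K)=\frac{d}{2r^2m}\sum_{l=1}^m\big(J_i(K+U_l)-J_i(K-U_l)\big)U_l.$$

**Algorithm 1** ([1]). All systems start a job at $K_0$. At iteration $n$, the server receives the jobs of a set $\mathcal B_n$ of $b_s$ systems and sets
$$K_{n+1}=K_n-\frac\eta{b_s}\sum_{i\in\mathcal B_n}\widehat\nabla J_i(K_{n-\tau_i(n)}),$$
where $K_{n-\tau_i(n)}$ is the controller at which the job started. The systems in $\mathcal B_n$ then start new jobs at $K_{n+1}$.

The choice of $\mathcal B_n$ may depend on everything drawn so far, including jobs in progress. It is restricted only as follows.

**Assumption 2** (Cost-dependent staleness). There is a continuous nondecreasing function $\bar\tau\ge1$ such that a job of system $i$ started at $K$ is used within the next $\bar\tau(J_i(K))$ updates.

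Bounded staleness, as in [1], is the case $\bar\tau\equiv\tau_{\max}+1$.

**Remark 1.** Linear growth of $\bar\tau$ is natural. The value function contracts by the factor $1-\mu\sigma_{\min}(Q_i)/J_i$ at each time step, so a rollout of length $\mathcal O(J_i)$ captures any fixed fraction of the cost. This only motivates Assumption 2. As in [1], our jobs use exact infinite-horizon costs.

## IV. Stability Analysis

### A. Stability guarantees

**Theorem 1** (Stability under every arrival order). Let Assumptions 1–2 hold with $\bar\tau(J)=o(J\log J)$ as $J\to\infty$. There is a constant $J_\infty$, depending only on the costs $J_i$ and on $\bar\tau$, with the following property.

For every $K_0\in\mathcal K$ there are $\bar J,T,\eta_0,r_0,c>0$ such that, for all $\eta\le\eta_0$, $r\le r_0$, all $m,b_s,N$ and every arrival rule, with probability at least $1-Ne^{-c/\eta}$,
$$F(K_n)\le\bar J\quad(0\le n\le N),\qquad F(K_n)\le J_\infty\quad(b_sT/\eta\le n\le N).$$
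On this event the iterates and their perturbations stabilize all systems. With exact gradients, the bounds hold deterministically for all $n$.

Heterogeneity affects the constants, but it does not decide whether stability holds. We make no claim of convergence, since the arrival frequencies may keep changing.

### B. The chord formula

As $\eta\to0$, the iterates follow
$$\dot x=-\sum_ip_i(t)\nabla J_i(x),\qquad \frac1{\bar\tau(J_i(x))}\le p_i(t)\le1,\tag{1}$$
where the reporting frequencies $p_i$ are merely measurable. After a change of time, (1) is an instance of the following class.

Let $\mathcal U\subseteq\mathbb R^d$ be open and semialgebraic. Let $\ell_i=\log|f_i|$, where $f_1,\dots,f_M$ are rational functions whose numerators and denominators do not vanish on $\mathcal U$. An absolutely continuous path $x:I=[t_0,t_1]\to\mathcal U$ is *admissible* if
$$\dot x=-\sum_i\beta_i(t)\nabla\ell_i(x),\qquad\sum_i|\beta_i(t)|\le1,$$
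with $\beta$ measurable. Write $\operatorname{diam}I$ for the diameter of $x(I)$ and $\Delta_I=x(t_1)-x(t_0)$. For a vector field $v$, put
$$\omega_v(I)=\tfrac12\big\langle v(x(t_0))+v(x(t_1)),\,\Delta_I\big\rangle.$$

**Theorem 2** (Chord formula). For every $z\in\mathbb R^d$ there are a constant $C$ and a field $v:\mathcal U\to\mathbb R^d$ with
$$|v(x)-\Lambda(x-z)|\le C|x-z|,\tag{2}$$
such that every admissible path satisfies
$$(\operatorname{diam}I)^2\le C|I|,\tag{3}$$
$$\Big|\int_I\sum_i\beta_i\,\ell_i(x)\,dt+\omega_v(I)\Big|\le C|I|.\tag{4}$$

The constant is uniform up to the boundary of $\mathcal U$, where both the integrand and the speed can be unbounded. Up to an error $C|I|$, the integral is thus determined by the endpoints of the path.

### C. Sharpness

**Theorem 3** (Superlinear staleness destabilizes). Let $\alpha>1$ and $\bar\tau(J)=\max\{2,J^\alpha\}$. There are systems, a batch size and a controller $K_0$ satisfying Assumption 1 with the following property. For every $\eta>0$, some arrival order satisfying Assumption 2 makes Algorithm 1, with exact gradients, leave $\mathcal K$ after finitely many updates.

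### D. Proof sketch

Suppose that a solution of (1) reaches a boundary point $z$. Near $z$ the integrand in (4) is large, so $\omega_v<0$ on the final piece of the path. But (2) says that $v$ points toward $z$ there, which gives $\omega_v>0$.

To prove (4), we construct $v$ with $\langle\nabla\ell_i,v\rangle=\ell_i+\mathcal O(1)$, so that the integral is essentially a line integral of $v$. We then replace the path by its chord, one spatial scale at a time. At each scale the directions split into two groups. In the first, the path moves slowly. In the second, $v$ is close to a dilation, which has no circulation. The remaining errors sum to $\mathcal O(|I|)$. Full proofs are in the Appendix.

## V. Examples

### A. Gradient dominance is not enough

In polar coordinates $(\varrho,\vartheta)$ on $\mathbb R^2$, let
$$f_i=\varrho^2(2+\cos\psi_i),\qquad\psi_i=\vartheta-20\log\varrho-2\pi i/3,\qquad i=1,2,3.$$
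These functions are coercive, have Lipschitz gradients and share the minimizer $0$. Differentiating along the spirals $\psi_i=\text{const}$ gives $|\nabla f_i|^2\ge4f_i/401$, so they are also gradient dominated.

Take $p_i=\frac13-\frac16\sin\psi_i\in[\frac16,\frac12]$. Since $\partial_\varrho f_i=\varrho(4+2\cos\psi_i+20\sin\psi_i)$, the flow $\dot x=-\sum_ip_i\nabla f_i$ has $\dot\varrho=\varrho$ and diverges. Thus the usual analytic properties of LQR costs do not imply that (1) is bounded, even for $\bar\tau\equiv6$.

### B. Proof of Theorem 3

Choose $n_x=n_u$ with $\alpha(2n_x-1)>2n_x$, and set $B_i=Q_i=R_i=\Sigma_0=\mathrm{Id}$. Let $A$ be the Jordan block with eigenvalue one. Take one *slow* system $\Pi A\Pi^\top$ for each signed permutation matrix $\Pi$, and let $b_s$ be their number. Add $b_s$ *fast* systems with state matrix $-\frac12\mathrm{Id}$.

At $K=k\,\mathrm{Id}$, $0<k<\frac12$, every slow system has cost
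$$\chi(k)=(1+k^2)\sum_{t\ge0}\|(A-k\,\mathrm{Id})^t\|_F^2.$$
Since $\sum_t\binom tl^2(1-k)^{2(t-l)}\asymp k^{-2l-1}$, this rational function has a pole of order $2n_x-1$ at zero. By symmetry, the slow gradients average to $(\chi'(k)/n_x)\,\mathrm{Id}$. Each fast gradient is $\phi'(k)\,\mathrm{Id}$, where $\phi(k)=(1+k^2)/(1-(k+\frac12)^2)$ and $\phi'>1$.

Put $H(k)=\lceil|\chi'(k)|\rceil+1\asymp k^{-2n_x}$. Choose $k_0<\frac12$ so that $H+1\le\chi^\alpha$ on $(0,k_0]$, and start at $k_0\,\mathrm{Id}$. Whenever the slow systems start jobs at $k\,\mathrm{Id}$, deliver $H(k)$ fast batches and then the slow batch. This order satisfies Assumption 2.

While the iterates remain positive, the fast batches of a cycle lower $k$ by at least $\eta H(k)$, and the slow batch raises it by at most $\eta|\chi'(k)|$. Each cycle therefore stays below its starting value and lowers $k$ by at least $\eta$. Eventually $k\le0$, and the slow systems are no longer Schur stable. ∎

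## VI. Conclusions and Future Work

A common stabilizing controller and a small step-size suffice to keep asynchronous LQR design stable, however different the systems are. Delays may grow linearly with the cost, but in general not as any higher power. Our constants come from resolution of singularities and compactness, and they are not explicit. Effective bounds, and the behavior between $J\log J$ and the powers $J^\alpha$, remain open.

## Appendix

### A. Auxiliary Lemmas

We use two standard facts [19]. Sets defined by first-order formulas from semialgebraic data are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic choice function. In both cases the complexity (the number and degrees of the polynomials) is bounded independently of the values of any real parameters.

**Lemma 2** ([16, Theorem 1.1]). There is $\kappa=\kappa(d)\ge1$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points has a $\lambda$-Lipschitz selection, then the whole space has a $\kappa\lambda$-Lipschitz selection.

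**Lemma 3.** Let $g$ be a semialgebraic function on a subset of $\mathbb R$. The set where $|g'|>\lambda|g|$ has measure at most $C/\lambda$, with $C$ depending only on the complexity of $g$.

*Proof.* Outside a finite set, $g$ is locally either constant or a nonconstant analytic root of $P(s,g(s))=0$, where $P$ has bounded degree. We may remove from $P$ all repeated factors and all factors in one variable only. Let $Z$ be the set of complex zeros of $P(s,0)$, of the leading coefficient and of the discriminant. Its cardinality is bounded.

On a disc of radius $R$ about $s$ that avoids $Z$, the root extends holomorphically, has no zero, and takes each value at most $\deg P$ times. By Bloch's theorem, the image of its logarithm contains a disc of radius $R|g'(s)/g(s)|/C$. That disc cannot contain $\deg P+1$ points with the same exponential, so $R|g'(s)/g(s)|\le C$. Up to finitely many points, the set in question therefore lies within $C/\lambda$ of $Z$. ∎

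**Lemma 4.** Let $g_1,\dots,g_k$ be nonzero polynomials on $\mathbb R^n$. There is $C$ such that, at every point where none of them vanishes, some $w\in\mathbb R^n$ satisfies
$$\big|\langle\nabla\log|g_j|,w\rangle-\log|g_j|\big|\le C\quad\text{for all }j.$$

*Proof.* Apply resolution of singularities [20] to the divisor formed by the $g_j$ and the hyperplane at infinity. This gives a compact real-analytic manifold and a surjective analytic map $\pi$ from it to $\mathbb{RP}^n$ such that, in suitable coordinates near each point,
$$g_j\circ\pi=u_j(y)\prod_ly_l^{a_{jl}},$$
with integers $a_{jl}$ and nonvanishing analytic $u_j$. Cover the manifold by finitely many relatively compact pieces of such charts.

At a preimage $y$ of the given point, take $w=d\pi\big(\sum_ly_l\log|y_l|\,\partial_l\big)$, with $0\log0=0$. If $y_l=0$, then $a_{jl}=0$ for all $j$. Hence
$$\langle\nabla\log|g_j|,w\rangle=\sum_{l:\,y_l\ne0}a_{jl}\log|y_l|+\mathcal O(1)=\log|g_j|+\mathcal O(1).\qquad∎$$

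### B. Proof of Theorem 2

Constants in this section depend only on $\mathcal U$, the $f_i$ and $z$. Put $q=2^d+1$.

#### 1) Test fields

A *test field* on $X\subseteq\mathcal U$ is a 1-Lipschitz map $V:X\to\mathbb R^d$ with
$$|V(x)|\le1+|x|,\qquad|\langle\nabla\ell_i(x),V(x)\rangle|\le1\quad\text{for all }i.$$
Let $E(x)$ be the set of values at $x$ of test fields on $\mathcal U$. It is compact, convex and symmetric, and small bump fields show that it is a neighborhood of $0$. Moreover, $E(y)\subseteq E(x)+|x-y|\mathbb B$.

Let $E'(x)$ consist of those $\zeta$ such that every set $X\ni x$ of at most $q$ points carries a test field with $V(x)=\zeta$. The graph of $E'$ is semialgebraic. Applying Lemma 2 with the set $\{\zeta\}$ at $x$ and the pointwise constraints elsewhere gives
$$E(x)\subseteq E'(x)\subseteq\kappa E(x).\tag{5}$$

Define
$$\|\xi\|_x=\max_{\zeta\in E(x)}\langle\zeta,\xi\rangle,\qquad e_k(x)=\max_{\dim W=k}\ \min_{\xi\in W,\,|\xi|=1}\|\xi\|_x.$$
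Then $|\|\xi\|_x-\|\xi\|_y|\le|x-y||\xi|$, so the widths $e_1\ge\dots\ge e_d>0$ are 1-Lipschitz. Set $e_0=\infty$ and $e_{d+1}=0$.

By John's theorem, $E(x)$ lies between an ellipsoid and its dilation by $\sqrt d$. Let $P_{k,x}$ be the orthogonal projection onto the $k$ longest axes of this ellipsoid. Then
$$|P_{k,x}\xi|\le\frac{\sqrt d\,\|\xi\|_x}{e_k(x)},\qquad|\zeta-P_{k,x}\zeta|\le\sqrt d\,e_{k+1}(x)\quad(\zeta\in E(x)).\tag{6}$$

**Lemma 5.** For a semialgebraic curve $y:(0,1)\to\mathcal U$, the set of $s$ with $y'(s)\notin\lambda E(y(s))$ has measure at most $C/\lambda$. The constant depends on the curve only through its complexity.

*Proof.* By (5), it suffices to prove this for $E'$. For each bad $s$, choose semialgebraically points $y_1(s)=y(s),y_2(s),\dots,y_q(s)$ that carry no test field with value $y'(s)/\lambda$ at $y(s)$. Apply Lemma 3 to the functions $f_i(y_a(s))$ and to the coordinates of $y_a$ and $y_a-y_b$. Outside a set of measure $C/\lambda$, the map $y_a(s)\mapsto y_a'(s)/\lambda$ is well defined and is such a test field. So every bad $s$ lies in that exceptional set. ∎

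**Lemma 6.** There is $c_0\in(0,\frac12]$ with the following property. Let $\Gamma\subset\mathcal U$ be compact and connected, of diameter $\rho>0$. Let $x\in\Gamma$, $0\le k\le d$ and $e_k(x)\ge\rho/c_0$. Then some $y\in\Gamma$ satisfies
$$\text{(a) }\ |P_{k,x}(y-x)|\ge c_0\rho\qquad\text{or}\qquad\text{(b) }\ e_{k+1}(y)\ge c_0\rho.$$

*Proof.* The case $k=d$ is immediate. Let $k<d$, write $P=P_{k,x}$, and suppose that no such $y$ exists. Let $e'_{k+1}$ be the width defined from $E'$. By connectedness and (5), for each $s\in(0,1)$ there is $y(s)\in\mathcal U$ with
$$|y(s)-x|=s\rho/2,\qquad|P(y(s)-x)|\le c_0\rho,\qquad e'_{k+1}(y(s))\le\kappa c_0\rho.$$
We can choose $y(s)$ semialgebraically, with complexity independent of $x,P,\rho,c_0$. By Lemmas 3 and 5, there is an $s$ at which $y=y(s)$ and $\zeta=y'(s)$ satisfy
$$\zeta\in C_1E(y),\qquad|P\zeta|\le C_1c_0\rho,\qquad|\zeta|\ge\rho/2,$$
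with $C_1\ge1$ independent of $c_0$. For small $c_0$, we thus have $|P\zeta|\le\rho/4\le|\zeta-P\zeta|$.

Let $\xi$ be a unit vector in the $(k+1)$-dimensional span of $\zeta$ and the range of $P$.

- If $|P\xi|\ge\frac12$, then (6) gives $\|\xi\|_y\ge\rho/(2\sqrt d\,c_0)-\rho\ge\rho$ for small $c_0$.
- Otherwise $|\langle\zeta,\xi\rangle|\ge(\sqrt3-1)\rho/8\ge\rho/12$, so $\|\xi\|_y\ge\rho/(12C_1)$.

Hence $e'_{k+1}(y)\ge e_{k+1}(y)\ge\rho/(12C_1)$, which is a contradiction for small $c_0$. ∎

#### 2) Logarithmic fields

A *log field* on a finite set $X\subset\mathcal U$ is a map $w$ such that, for all $x,y\in X$ and all $i$,
$$\begin{aligned}|\langle\nabla\ell_i(x),w(x)\rangle-\ell_i(x)|&\le C_*,\\ |w(x)-\Lambda(x-z)|&\le C_*|x-z|,\\ |w(x)-w(y)-\Lambda(x-y)|&\le C_*|x-y|.\end{aligned}\tag{7}$$

We can fix $C_*$ so that every set of at most $q(dq+2)$ points carries a log field. To see this, apply Lemma 4 on the space of tuples $(x_a)$. Use the numerators and denominators of the $f_i(x_a)$, and the coordinates of all differences $\xi=x_a-z$ and $\xi=x_a-x_b$, $a\ne b$. Since $\xi_l\log|\xi_l|=\xi_l\log|\xi|+\mathcal O(|\xi|)$, we obtain (7) whenever none of these coordinates vanishes. The other tuples follow by taking limits, because the second inequality bounds $w$.

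Let $G(x)$ consist of those $\zeta$ such that every set $X\ni x$ of at most $q$ points carries a log field with $w(x)=\zeta$. This set is compact and convex.

**Lemma 7.**

(i) Every set $X_0$ of at most $q$ points carries a log field that is a selection of $G$. In particular, $G(x)\ne\emptyset$.

(ii) $G(x)-G(x)\subseteq CE(x)$.

(iii) Every selection $w$ of $G$ satisfies $w(y)-w(x)-\Lambda(y-x)\in C\big(E(x)+|y-x|\mathbb B\big)$.

(iv) On any subset of $\mathcal U$ of diameter $\rho_0\in(0,\infty)$, there is a selection $w$ of $G$ with
$$|w(y)-w(x)-(\log\rho_0)(y-x)|\le C\varphi(|y-x|),\qquad\varphi(t)=t\big(1+\log(\rho_0/t)\big).$$

*Proof.* (i) For each set $X$ of at most $q$ points, consider the restrictions to $X_0$ of log fields on $X_0\cup X$. They form a compact convex subset of $(\mathbb R^d)^{X_0}$. Any $dq+1$ of these subsets intersect, by the choice of $C_*$. By Helly's theorem, all of them do.

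(ii) The difference of two log fields, divided by a fixed constant, is a test field. Now use (5).

(iii) Compare $w$ with the log field on $\{x,y\}$ given by (i), using (ii).

(iv) The function $\varphi$ is increasing and concave on $[0,\rho_0]$, so $\varphi(|x-y|)$ is a metric. By (i) and (7), the map $x\mapsto G(x)-(\log\rho_0)x$ has $C$-Lipschitz selections for this metric on all sets of at most $q$ points. Apply Lemma 2. ∎

Let $v$ be any selection of $G$ on $\mathcal U$. It satisfies (2).

#### 3) Subdivision of a path

Fix an admissible path, which is necessarily Lipschitz. Let $\nu_I(\rho)$ be the largest number of non-overlapping subintervals $Y\subseteq I$ with $\operatorname{diam}Y\ge\rho$, and put
$$S(I)=\int_0^\infty\rho\,\nu_I(\rho)\,d\rho.$$
The integrand is bounded by the length of the path and vanishes for $\rho>\operatorname{diam}I$, so $S(I)$ is finite. Also, $S$ is superadditive and $(\operatorname{diam}I)^2\le2S(I)$.

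Suppose that $\rho_0=\operatorname{diam}I>0$, and set $\rho_j=2^{-j}\rho_0$. We build a tree of intervals with root $I$. A node $Y$ of generation $j$ is cut from left to right into $n_Y$ children. Each child has diameter $\rho_{j+1}$, except that the last may have less. Then
$$\sum_j\rho_j^2\sum_{Y\text{ of generation }j}(n_Y-1)\le\sum_j\rho_j^2\,\nu_I(\rho_{j+1})\le11\,S(I).\tag{8}$$

The *defect* of a field $w$ at $Y$ is $\sum_{Y'}\omega_w(Y')-\omega_w(Y)$, where $Y'$ runs over the children of $Y$. We use three facts.

- The defect vanishes if $n_Y=1$. Otherwise it has $n_Y+1\le3(n_Y-1)$ terms.
- It is unchanged when a field $y\mapsto\zeta+\lambda y$, with $\lambda$ scalar, is subtracted from $w$.
- If $w$ is continuous on $x(I)$, the sum of $\omega_w$ over generation $j$ tends to $\int_I\langle w(x),\dot x\rangle\,dt$.

Let $V$ be a test field on $\mathcal U$. At a node of generation $j$, subtract the value of $V$ at its initial point. Each term of the defect is then at most $\rho_j^2$ in absolute value. Since $|\langle V(x),\dot x\rangle|\le1$, summing the defects gives $|\omega_V(I)|\le|I|+33S(I)$.

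Apply this to a subinterval $Y$, and replace the endpoint values of $V$ by $V(y)$ at a cost of at most $(\operatorname{diam}I)^2$. We get
$$\|\Delta_Y\|_y\le|I|+35S(I)\qquad(Y\subseteq I,\ y\in x(I)).\tag{9}$$

#### 4) The oscillation bound

Fix a small $\theta\le c_0/2$, to be chosen below. Say that $I=[t_0,t_1]$ has *rank $k$* if $\operatorname{diam}I\le\theta e_k(x(t_0))$. In that case $e_k\ge e_k(x(t_0))/2$ on $x(I)$. Every interval has rank $0$.

**Lemma 8.** $S(I)\le C|I|$.

*Proof.* We prove this for intervals of rank $k$, by downward induction from $k=d$. Put $D=e_k(x(t_0))$. For $\rho\le\operatorname{diam}I$, take $\nu_I(\rho)$ non-overlapping intervals $Y$ of diameter exactly $\rho$. Lemma 6 applies to each $x(Y)$.

*Alternative (a), which cannot occur for $k=0$.* By (6) and (9), $D\rho\le C_2(|Y|+S(Y))$, with $C_2$ independent of $\theta$. By superadditivity, there are at most $C_2(|I|+S(I))/(D\rho)$ such intervals. Since $\rho\le\theta D$, they contribute at most $C_2\theta(|I|+S(I))$ to $S(I)$.

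*Alternative (b), which cannot occur for $k=d$.* Cut $I$ from left to right into intervals $W_l$ of rank $k+1$, with equality in the definition of rank for all but the last. There are finitely many, since $e_{k+1}$ has a positive minimum on $x(I)$.

Choose $Y'\subseteq Y$ of diameter $\sigma=\theta c_0\rho/4$ containing a time at which $e_{k+1}\ge c_0\rho$. Then $e_{k+1}\ge c_0\rho/2$ on $x(Y')$. So $Y'$ contains no $W_l$ other than possibly the last, because such a $W_l$ would have diameter at least $2\sigma$. Hence at most two consecutive $W_l$ cover $Y'$, and one of them meets $Y'$ in an interval of diameter at least $\sigma/2$.

The number of intervals of this kind is therefore at most $\sum_l\nu_{W_l}(\theta c_0\rho/8)$. By induction, they contribute at most $(8/(\theta c_0))^2\sum_lS(W_l)\le C|I|$.

In total, $S(I)\le C_2\theta S(I)+C|I|$. Choose $\theta$ with $C_2\theta\le\frac12$. ∎

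This proves (3). Together with (9), it also gives
$$\|\Delta_I\|_y\le C|I|\qquad(y\in x(I)).\tag{10}$$

#### 5) Proof of (4)

Write $\mathcal E(I)=\int_I\sum_i\beta_i\ell_i\,dt+\omega_v(I)$. If $\operatorname{diam}I=0$, then $\sum_i\beta_i\nabla\ell_i=0$ almost everywhere, and the first line of (7) gives $|\mathcal E(I)|\le C|I|$.

Otherwise we again use downward induction on the rank $k$. Take the selection $w$ on $x(I)$ from Lemma 7(iv). By Lemma 7(ii) and (10),
$$|\omega_w(Y)-\omega_v(Y)|\le C|Y|\qquad(Y\subseteq I).\tag{11}$$

Grow the tree, but stop at a node $Y$ of generation $j$, with initial point $y_0$, as soon as $\rho_j\le\theta e_{k+1}(y_0)$. If $k<d$, the tree is finite and its leaves have rank $k+1$. If $k=d$, it never stops.

Consider a node $Y$ at which we do not stop. Put $P=P_{k,y_0}$ and
$$\tilde w(y)=w(y)-w(y_0)-(\log\rho_j)(y-y_0).$$
This field has the same defect as $w$. On $x(Y)$ it satisfies
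$$|\tilde w-P\tilde w|\le C\rho_j,\qquad|\tilde w|\le C(j+1)\rho_j.$$
The first bound follows from Lemma 7(iii) and (6), because $e_{k+1}(y_0)<\rho_j/\theta$ and $|\Lambda(\xi)-(\log\rho_j)\xi|\le\rho_j$ for $|\xi|\le\rho_j$. The second follows from Lemma 7(iv).

Let $Y'$ be $Y$ or one of its children. By (10) and the Lipschitz dependence of the norm on its base point, $\|\Delta_{Y'}\|_{y_0}\le C|Y'|+\rho_j^2$. Since $I$ has rank $k$, we have $e_k(y_0)\ge\rho_0$, so (6) gives $|P\Delta_{Y'}|\le C(|Y'|+\rho_j^2)/\rho_0$. Splitting the inner product along $P$ yields
$$|\omega_{\tilde w}(Y')|\le C\rho_j^2+C(j+1)2^{-j}|Y'|.$$
The defect at $Y$ is thus at most $C(n_Y-1)\rho_j^2+C(j+1)2^{-j}|Y|$ in absolute value. By (8) and Lemma 8, these bounds sum to at most $C|I|$.

If $k=d$, we conclude that
$$\omega_w(I)=\int_I\langle w(x),\dot x\rangle\,dt+\mathcal O(|I|)=-\int_I\sum_i\beta_i\ell_i\,dt+\mathcal O(|I|),$$
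and (11) gives the claim. If $k<d$, then (11) gives $\mathcal E(I)=\sum_{\text{leaves }Y}\mathcal E(Y)+\mathcal O(|I|)$, and the inductive hypothesis applies to the leaves. The case $k=0$ is (4). ∎

### C. Stability Analysis of Algorithm 1

#### 1) The limiting flow

Apply Theorem 2 with $\mathcal U=\mathcal K$ and $f_i=J_i$, and call the resulting field $v_z$. A solution of (1) is admissible in the clock $ds=\sum_ip_iJ_i\,dt$, with $\beta_i=p_iJ_i/\sum_jp_jJ_j$. Let $s(I)$ be the length of $I$ in this clock. Then (4) gives
$$s(I)+\int_I\sum_ip_iJ_i(\log J_i-C-1)\,dt\le-\omega_{v_z}(I).$$
Every summand is at least $-e^{C}$. For large $F$, the summand with the largest cost is at least $F(\log F-C-1)/\bar\tau(F)$, which tends to infinity. Hence there is $L_z$ such that
$$F\ge L_z\text{ on }x(I)\quad\Longrightarrow\quad s(I)+|I|\le-\omega_{v_z}(I).\tag{12}$$

Take $z=0$. By (2), $\langle v_0(x)+v_0(y),y-x\rangle$ is bounded below for $x$ in a bounded set and arbitrary $y$, since its leading term is $|y|^2\log|y|$. So for each $L$ there is $T_L>0$ such that
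$$F(x(t_0))\le L\ \text{ and }\ F\ge L_0\text{ on }x(I)\quad\Longrightarrow\quad s(I)+|I|<T_L.\tag{13}$$

**Lemma 9.** Along a solution of (1) on $[0,t^*)$ with $t^*<\infty$, the function $F$ is bounded.

*Proof.* Suppose not. The speed is bounded on each sublevel set, so every passage between two fixed levels takes a minimum time. Hence $F(x(t))\to\infty$ as $t\to t^*$. By (13), the clock $s$ remains finite. By (3), $x(t)$ then converges to some $z$, and $z\notin\mathcal K$.

Apply (12) with this $z$ on $[t_0,t_1]$, for $t_0$ close to $t^*$, and let $t_1\to t^*$. By (2), $v_z(x(t_1))\to0$. With $\xi=x(t_0)-z\ne0$, we get
$$0\le\langle v_z(x(t_0)),\xi\rangle\le|\xi|^2(\log|\xi|+C).$$
This is false when $t_0$ is close enough to $t^*$. ∎

A *$\delta$-solution* is a continuous path $y$ in $\mathcal K$, together with measurable $p_i\in[0,1]$, such that on every subinterval $Y$ and for every $i$,
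$$\Big|\Delta_Y+\int_Y\sum_jp_j\nabla J_j(y)\,dt\Big|\le\delta,\qquad\int_Y\Big(p_i-\frac1{\bar\tau(J_i(y))}\Big)dt\ge-\delta.\tag{14}$$

We use the following compactness principle. Consider a sequence of $\delta$-solutions with $\delta\to0$, bounded durations and values in one compact subset of $\mathcal K$. Extend each by a constant. By Arzelà–Ascoli and weak-* compactness of the weights, a subsequence converges uniformly, and the limit solves (1) on the limiting interval.

**Lemma 10.** There is $J_\infty$ such that, for every $L$, there are $T,\bar J,\delta>0$ with the following property. Every $\delta$-solution of duration at most $3T$ that starts in $\{F\le L\}$ satisfies $F\le\bar J$ throughout, and $F\le J_\infty$ from time $T$ on.

*Proof.* We first claim that, for all $L$ and $T'$, there are $\Phi(L,T')\ge L$ and $\delta>0$ such that $\delta$-solutions of duration at most $T'$ starting in $\{F\le L\}$ satisfy $F\le\Phi(L,T')$.

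If not, for each $j$ some $(1/j)$-solution reaches level $j$. For each integer $l>L$, stop these paths when they first reach level $l$, and apply the compactness principle. A diagonal subsequence gives one solution of (1) that reaches every level by time $T'$. This contradicts Lemma 9.

Set $J_\infty=\Phi(L_0,T_{L_0})+1$, $T=T_L$ and $\bar J=\Phi(L,3T)$. By (13), an exact solution from $\{F\le L\}$ visits $\{F\le L_0\}$ by time $T$, and each later excursion above $L_0$ lasts less than $T_{L_0}$. So it satisfies $F\le J_\infty-1$ from time $T$ on. By the compactness principle, $\delta$-solutions satisfy $F\le J_\infty$ at these times once $\delta$ is small enough. ∎

#### 2) Proof of Theorem 1

Apply Lemma 10 with $L=\max\{F(K_0),J_\infty\}$. Let $\mathcal C=\{F\le\bar J\}$, and fix a compact neighborhood $\mathcal C'\subset\mathcal K$ of $\mathcal C$. Put $h=\eta/b_s$ and $n_*=\lceil T/h\rceil$, so that $2n_*h\le3T$ for small $\eta$. The constants below are independent of $\eta,r,m,b_s,N$ and the arrival rule.

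*Noise.* For small $r$, the ball of radius $r$ about any $K\in\mathcal C$ lies in $\mathcal C'$. Hence $|\widehat\nabla J_i(K)|\le C$. Taylor's formula and $\mathbb E[\langle\xi,U_l\rangle U_l]=r^2\xi/d$ show that the bias is at most $Cr$.

Let $Z_n$ be the sum of the centered errors of the jobs *started* at $K_n$. Set $Z_n=0$ once the iterates have left $\mathcal C$. New perturbations are independent of the past, so the $Z_n$ are bounded martingale differences, whatever the arrival rule. Apply the maximal Azuma–Hoeffding inequality coordinatewise and take a union bound. For small $\eta$, with probability at least $1-Ne^{-c/\eta}$,
$$h\Big|\sum_{l=n}^{n+j}Z_l\Big|\le\frac\delta2\qquad(0\le n<N,\ 0\le j\le2n_*).\tag{15}$$
We work on this event.

*Interpolation.* Suppose that the asserted bounds hold up to some $n<N$. Then the steps up to $K_{n+1}$ have size $\mathcal O(\eta)$, and every job started so far lasts at most $\bar\tau(\bar J)$ updates. Interpolate linearly with $y(jh)=K_j$, so that $y$ stays in $\mathcal C'$ for small $\eta$. Set $p_i=\mathbf 1\{i\in\mathcal B_j\}$ on $[jh,(j+1)h)$. We check (14) on any window of at most $2n_*$ updates ending at $K_{n+1}$.

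For the first inequality, staleness, bias and fractional steps contribute $\mathcal O(\eta+r)$. The jobs delivered during a range of updates differ from those started during it by at most $2M$ jobs. By (15), the noise therefore contributes at most $\delta/2+\mathcal O(\eta)$.

For the second inequality, a complete job of system $i$ started at $K$ contributes $h$ to $\int p_i$ and lasts at most $h\bar\tau(J_i(K))$. During that job $|y-K|=\mathcal O(\eta)$. By uniform continuity, the complete jobs in $Y$ have a total deficit that tends to zero with $\eta$. The at most two incomplete jobs add $\mathcal O(\eta)$.

Thus $y$ is a $\delta$-solution on the window, provided $\eta_0$ and $r_0$ are small enough.

*Induction.* Start the window at $K_0$ if $n+1\le2n_*$, and at $K_{n+1-n_*}$ otherwise. In both cases the inductive hypothesis gives $F\le L$ at the start. Lemma 10 yields $F(K_{n+1})\le\bar J$, and also $F(K_{n+1})\le J_\infty$ if $n+1\ge n_*$. This completes the induction. With exact gradients, $Z_n=0$, and the argument applies to all $n$. ∎
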